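\documentclass{amsproc}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title[Evenly Spaced Asynchronous Schedules]{Evenly Spaced Asynchronous Schedules for Fixture Graphs with Large, Comparable Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{sports scheduling, incomplete round-robin tournament, edge ordering, fairness}

\begin{document}

\begin{abstract}
In an asynchronous tournament the games are played one at a time. Suksompong found restful and fair schedules for the case in which all pairs of teams meet. We let the games be the $m$ edges of any simple graph with degrees between $d$ and $Kd$, where $d\geq\exp(CK/\varepsilon)$ and $C$ is an absolute constant. We prove that the games can be ordered so that every rest of every team $v$ lasts $(1\pm\varepsilon)m/\deg(v)$ games. For every $d$-regular graph on $n$ teams with $d$ large, we obtain a single schedule with guaranteed rest time $n/2-O(n/\log d)$, rest difference index $O(n/\log d)$, and games-played difference index at most $20$.
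\end{abstract}

\maketitle

\section{Introduction}

In an incomplete round-robin tournament, each team meets only some of the other teams. The format is used in the league phase of the UEFA Champions League, and both its draws and its timetables have recently been studied \cite{DVG,WS}. Once the draw has been made, the games form a graph on the teams, which we call the \emph{fixture graph}. The organizers must then schedule this graph, whatever its structure.

Suksompong \cite{Suk} studied \emph{asynchronous} tournaments, in which the games take place one after another. He judged a schedule by its shortest rest, by the largest difference in the numbers of games that two teams have played, and by the largest difference between the rests of two opponents. For the complete graph $K_n$ he gave schedules that are optimal in all three respects when $n$ is odd, and nearly so when $n$ is even. His analysis shows what a bye costs. For odd $n$, the classical circle design gives every team long rests, but a team returning from a bye has rested about $n/2$ games longer than its opponent. His remedy is an explicit schedule tailored to $K_n$.

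For other graphs, earlier work concerns the shortest rest, under the name \emph{matching sequenceability}. Alspach \cite{Als} and Brualdi, Kiernan, Meyer and Schroeder \cite{BKMS} determined its linear and cyclic versions for $K_n$. Horsley and Mammoliti \cite{HM} showed that for fixed $d\geq3$, every $d$-regular graph has a schedule in which all rests are at least $\frac{31d}{98(d+1)}n-o(n)$. A lower bound on the rests does not exclude byes, however close to $n/2$ it is, so it does not yield a small rest difference. Rest differences have also been studied for complete round-robin tournaments with several games per day \cite{AC,TCA}.

We show that byes can be avoided in every simple graph whose degrees are large and comparable. If there are $m$ games and all degrees lie in $[d,Kd]$, with $d\geq\exp(CK/\varepsilon)$, then there is a schedule in which every rest of every team $v$ is $(1\pm\varepsilon)m/\deg(v)$ (Theorem \ref{thm:main}). No density, expansion, symmetry or factorization is assumed, and the number of teams may be arbitrarily large compared with $d$. The venues may also be prescribed, provided that they are balanced, and each team then alternates between home and away in all but an $\varepsilon$ fraction of its games. For regular graphs of large degree, we can also keep the numbers of games played within $20$ of one another throughout (Theorem \ref{thm:regular}). Thus Suksompong's three goals are asymptotically compatible on all such graphs.

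A neighboring problem is interval edge coloring \cite{AK}, where simultaneous games are allowed and each team must play in consecutive rounds. A regular graph has such a coloring only if it decomposes into perfect matchings. We escape this obstruction because our rests may vary slightly.

Table \ref{table} compares the results for regular graphs.

\begin{table}[ht]
\small
\begin{tabular}{|p{26mm}|p{18mm}|p{18mm}|p{25mm}|p{24mm}|}
\hline
& $K_n$, odd $n\geq5$: circle design \cite{Suk} & $K_n$, odd $n\geq5$: optimum \cite{Suk} & Any $d$-regular graph, $d$ large: our schedule & Some $d$-regular graphs, $d$ even: all schedules\\ \hline
Guaranteed rest time & $(n-5)/2$ & $(n-3)/2$ & $\frac n2-O\big(\frac n{\log d}\big)$ & $<\frac n2-\frac n{2(d+1)}$\\ \hline
Games-played difference index & $2$ & $1$ & $\leq20$ & $\geq2$\\ \hline
Rest difference index & $(n+1)/2$ & $1$ & $O(n/\log d)$ & $\geq n/(d+1)$\\ \hline
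\end{tabular}
\vspace{3mm}
\caption{The last two columns are Theorem \ref{thm:regular} and Proposition \ref{prop:limits}.}
\label{table}
\end{table}

\section{Preliminaries}

The fixture graph $G$ is simple. It has $n$ vertices (teams) and $m$ edges (games), and team $v$ has degree $d_v$. A \emph{schedule} is a linear order of the games. A \emph{rest} of $v$ is the number of games strictly between two successive games of $v$. The \emph{cyclic rests} of $v$ are its rests together with one more number, which counts the games after its last game or before its first.

\begin{definition}[\cite{Suk}]
The \emph{guaranteed rest time} of a schedule is its smallest rest. The \emph{games-played difference index} is the largest difference between the numbers of games of two teams in an initial segment of the schedule. The \emph{rest difference index} is the largest difference between the rests of two opponents immediately before their game. For this last measure, a team playing its first game is considered to have rested through all earlier games.
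\end{definition}

\begin{definition}
A \emph{venue assignment} names a home team and an away team for each game. It is \emph{balanced} if the numbers of home and away games of each team differ by at most one. A \emph{break} is a pair of successive games of a team that are both at home or both away \cite{dW}.
\end{definition}

Every graph has a balanced venue assignment, by the usual Euler tour argument.

A family of sets is \emph{laminar} if any two of its members are disjoint or nested. The incidence matrix of the union of two laminar families is totally unimodular \cite{Edm}. This has the following standard consequence.

\begin{lemma}\label{lem:round}
Let $\mathcal F$ be the union of two laminar families of subsets of a finite set $E$.
\begin{itemize}
\item[(a)] Given weights in $[0,1]$ on $E$, there is a set $E'\subseteq E$ such that for each $S\in\mathcal F$, the number $|E'\cap S|$ is the weight of $S$ rounded up or down.
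\item[(b)] For each $k\geq1$, the set $E$ can be partitioned into $k$ classes, each of which meets every $S\in\mathcal F$ in $\lfloor |S|/k\rfloor$ or $\lceil |S|/k\rceil$ elements.
\end{itemize}
\end{lemma}

\begin{proof}
The constraints in (a) define a nonempty integral polytope. For (b), obtain one class from (a) with all weights $1/k$, and use induction on $k$.
\end{proof}

We also use three probabilistic facts \cite{AS,Hoe}. A sum of $N$ independent indicators differs from its mean by more than $t$ with probability at most $2e^{-2t^2/N}$. A hypergeometric variable with mean $\lambda$ is less than $\lambda/2$ with probability at most $e^{-\lambda/8}$. Finally, the local lemma states that finitely many events can all be avoided if each has probability at most $p$ and is mutually independent of all but $D$ of the others, where $ep(D+1)\leq1$.

Logarithms are natural, and all constants implicit in $O(\cdot)$ are absolute.

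\section{Comparable numbers of games}\label{sec:main}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $0<\varepsilon<1$, $K\geq1$ and $d\geq\exp(CK/\varepsilon)$. Let $G$ be a simple graph with all degrees in $[d,Kd]$ and with a balanced venue assignment. Then $G$ has a schedule such that, for every team $v$,
\begin{itemize}
\item[(a)] every cyclic rest of $v$ lies between $(1-\varepsilon)m/d_v$ and $(1+\varepsilon)m/d_v$;
\item[(b)] $v$ has at most $\varepsilon d_v$ breaks.
\end{itemize}
\end{theorem}

We first describe the plan. Each team receives a periodic timetable, with almost equally spaced \emph{main slots} and a few \emph{spare slots}. We place the games so that every main slot is filled, leaving all irregularities to the spare slots. When a spare slot is filled, we make room for it by moving the team's preceding game earlier. This disturbs the adjacent games of both teams in that game, which we move by slightly less, and so on. The disturbance must fade out before it meets another one or returns to its source from the other side. We ensure this by labeling the slots and restricting which labels may meet.

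Take $C$ sufficiently large. Let $R$ be the largest integer with $(2\cdot10^R)^{500}\leq d$, and set
\[
g=10^R,\qquad f=2g,\qquad L=f^8+1,\qquad J=2f^{31}L,
\]
\[
s_v=\frac{Rd}{d_v},\qquad \mu=\frac m{Rd}.
\]
Then
\[
f^{500}\leq d<(10f)^{500},\qquad \frac{C}{1200\,\varepsilon}\leq\frac RK\leq s_v\leq R.
\]
In particular, $R$, $f$ and every $s_v$ are large. Time is divided into unit \emph{cells}. A \emph{block} consists of $L$ cells, and a \emph{period} of $J$ blocks. Each cell will hold about $\mu$ games, and team $v$ will play about once in every $s_v$ cells.

\subsection*{Labels}

We build a tree $\mathcal T$ of depth $2R$. Its root $a$ has three children: a \emph{predecessor} and two \emph{partners}. Every other vertex of depth less than $2R$ has three children, chosen so that its four neighbors are one predecessor, one \emph{successor} and two partners. Partnership is symmetric, and $y$ is the predecessor of $y'$ exactly when $y'$ is the successor of $y$. The tree has fewer than $2\cdot9^R$ vertices.

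\begin{lemma}\label{lem:labels}
The vertices of $\mathcal T$ can be identified with distinct numbers in $\{2,\dots,g-1\}$, and the numbers $1,\dots,g$ can be arranged in a sequence $y_1,\dots,y_g$, so that:
\begin{itemize}
\item[(a)] every non-leaf vertex $y$ has predecessor $y-1$, has successor $y+1$ unless $y=a$, and has its two neighbors in the sequence as its partners;
\item[(b)] none of $a+1$, $y_1$, $y_g$ belongs to $\mathcal T$.
\end{itemize}
\end{lemma}

\begin{proof}
The successor relation splits $\mathcal T$ into directed paths, one of which ends at $a$. Lay these out as intervals of $\{2,\dots,g-1\}$ separated by unused numbers. Partnership also splits $\mathcal T$ into paths. Concatenate these, and add the unused numbers at the two ends, at least one at each end.
\end{proof}

Main slots will have labels in $\{1,\dots,g,*\}$, and spare slots will have label $0$. Write $y_0=0$ and $y_{g+1}=*$. The frequencies of the labels, per main slot, will be
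\[
\pi(y)=1/f\quad(0\leq y\leq g),\qquad \pi(*)=1/2.
\]
Define weights on ordered pairs of labels by
\[
\beta(y_i,y_{i+1})=\beta(y_{i+1},y_i)=\frac1{2f}\quad(0\leq i\leq g),\qquad \beta(*,*)=\frac12-\frac1{2f},
\]
with $\beta=0$ elsewhere. Their sum is $Z=1+1/(2f)$.

\subsection*{Timetables}

A team has a \emph{state} $b=(\theta,\sigma)$, where $0\leq\theta<L$ and $0\leq\sigma<f$ are integers. The state is the same in all its blocks. For each block, team $v$ also has an \emph{entry} $(r,\xi,\sigma',c)$, where
\begin{itemize}
\item $r$ is a multiple of $f$ with $|r-L/s_v|\leq2f$;
\item $\xi$ and $\sigma'$ are integers with $|\xi|\leq(L-1)/2$ and $0\leq\sigma'<f$;
\item $c$ is either home or away.
\end{itemize}
The state and the entry determine the team's slots in the block as follows.

\emph{Cells.} For integers $0\leq x\leq L$, put
\[
h(x)=\min\{1,\ x/f^4,\ (L-x)/f^4\},\qquad P(x)=\theta+rx+[\xi h(x)],
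\]
where $[\cdot]$ rounds toward zero. There are $r$ main slots, and the $j$th lies in the cell $x\in\{1,\dots,L\}$ with $P(x-1)<jL\leq P(x)$. Call a cell \emph{inner} if $f^4<x\leq L-f^4$, and \emph{outer} otherwise.

\emph{Labels.} Group the main slots into \emph{frames} of $f$ consecutive slots. Let $\sigma''$ satisfy $\sigma''\equiv\sigma'\pmod g$ and $\lfloor\sigma''/g\rfloor=\lfloor\sigma/g\rfloor$. Give the frames the offsets
\[
\sigma,\ \sigma'',\ \sigma',\ \dots,\ \sigma',\ \sigma'',\ \sigma.
\]
In a frame with offset $o$, the $(o+1)$st slot starts a \emph{run} of $g$ main slots labeled $1,\dots,g$. All other main slots are labeled $*$. Successive offsets differ by at most $g$, so runs do not overlap. A run may extend into the next frame or block. Since the last offset is always $\sigma$, the labels in a block do not depend on the preceding entry. Immediately after each slot labeled $a$, add a spare slot in the same cell.

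\emph{Venues.} Main slots alternate between home and away, starting with $c$. A spare slot has the venue of the main slot before it.

Each team $v$ has a \emph{list} of $J$ entries. It consists of $f^{30}$ copies of the set of all $2fL$ triples $(\xi,\sigma',c)$, with one value of $r$ attached to each copy. We choose these values later. For now we require only that a team uses at most two values, each for at least a quarter of the copies. A \emph{timetable} for $v$ is a state together with an ordering of its list. It describes one period, and is repeated in every period.

Let $\bar r_v$ be the mean of $r$ over the list, and put
\[
M_v=J\bar r_vZ/2.
\]
For either venue, $M_v$ is the number of main slots of $v$ in a period plus half the number of spare slots. We have $f^{46}\leq M_v\leq JL\leq f^{48}$.

For a state $b$, write the proportion of entries in the list that give a slot labeled $y$ in cell $x$ as
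\[
\varphi_v^b(x,y)\cdot\pi(y)\bar r_v/L.
\]
Exactly half of these entries make it a home slot.

\begin{lemma}\label{lem:timetable}
Successive main slots of $v$ are between $s_v-2$ and $s_v+2$ cells apart, also across block boundaries. Moreover, $0\leq\varphi_v^b(x,y)\leq2fR$, and:
\begin{itemize}
\item[(a)] the mean of $\varphi_v^b(x,y)$ over the states $b$ is $1$;
\item[(b)] $\varphi_v^b(x,y)=1$ if $x$ is inner;
\item[(c)] the mean of $\varphi_v^b(x,y)$ over the cells $x$ is $1$.
\end{itemize}
\end{lemma}

\begin{proof}
The increments of $P$ are within $2f^4$ of $L/s_v$, and $P(L)\equiv P(0)\pmod L$. This gives the spacing. The upper bound on $\varphi$ follows from $\pi(y)\geq1/f$ and $\bar r_v/L\geq1/(2R)$.

For (a), choose the state and the entry uniformly. Given $r$ and $\xi$, cell $x$ has a main slot with probability $(P(x)-P(x-1))/L$. Since $\xi$ is symmetric about zero, this averages to $\bar r_v/L$. Each frame has a uniform offset, independent of $(\theta,r,\xi)$. Hence the slot has each label in $\{1,\dots,g\}$ with probability $1/f$, and label $*$ otherwise. Label $0$ accompanies label $a$.

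For (b), fix the state. At an inner cell, $P(x-1)$ is uniform modulo $L$ because $\xi$ is, and $P(x)-P(x-1)=r$. A slot in such a cell is more than three frames from either end of the block. Its label is therefore governed by the uniform offset $\sigma'$, and the same calculation applies.

For (c), note that a block has exactly $\pi(y)r$ slots labeled $y$. Indeed, the part of a run that enters the block has the same labels as the part that leaves it.
\end{proof}

\subsection*{Filling the slots}

We divide the games into parts, each of which will occupy some number $k$ of periods. At first we superimpose these periods, putting $k$ games of the part in each main slot. Separating them afterwards by rounding is in the spirit of the methods of Baranyai \cite{Bar} and Hilton \cite{Hil}.

\begin{definition}\label{def:adm}
Suppose that the lists have been chosen. A division of the games into at most $f^{48}$ parts, each with its own integer $k\geq d/f^{100}$, is \emph{admissible} with parameters $\gamma,\eta$ if
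\[
\eta\geq f^{-100},\qquad f^3\eta\leq\gamma\leq f^{18}/M_v\quad\text{for all }v,
\]
and, in each part, the numbers of home games and of away games of each team $v$ both lie between $(1-\eta)(1+\gamma)kM_v$ and $(1+\eta)(1+\gamma)kM_v$.
\end{definition}

Fix lists and an admissible division for the next three lemmas. Note that $\eta k\geq d/f^{200}\geq d^{3/5}$. To \emph{place} a game is to assign it a home slot of its home team and an away slot of its away team in the same cell of the period.

\begin{lemma}\label{lem:random}
The timetables can be chosen, and all games placed, so that:
\begin{itemize}
\item[(a)] in each part, every slot labeled $y'$ holds
\[
(1+\gamma)k\,\beta(y,y')/\pi(y')+O(\eta k)
\]
games whose other slot is labeled $y$, and none if $\beta(y,y')=0$;
\item[(b)] for every game there are at least $f^{20}$ disjoint pairs of spare slots in which it could be placed;
\item[(c)] every cell of the period contains $(1+O(1/f))\,2\mu\pi(y)$ slots labeled $y$, counted over all teams.
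\end{itemize}
\end{lemma}

\begin{proof}
Choose all states and orderings uniformly and independently. Consider a game with home team $u$ in state $b$ and away team $v$ in state $b'$. We place it in four steps, using independent randomness for each game.
\begin{enumerate}
\item Choose labels $(y,y')$ with probability $\beta(y,y')/Z$.
\item Choose a cell $x$. An outer cell has probability $\varphi_u^b(x,y)\varphi_v^{b'}(x,y')/L$, and the inner cells share the remaining probability equally. This is possible because the outer cells have total probability at most $2f^4(2fR)^2/L<1$.
\item Choose an entry $\omega$ uniformly, with multiplicity, among those in the list of $u$ that give a home slot labeled $y$ in cell $x$. Independently choose $\omega'$ for $v$ in the same way, with an away slot labeled $y'$. Such entries exist because both values of $\varphi$ are positive.
\item Choose uniformly a block in which $u$ has an entry equal to $\omega$ and $v$ has an entry equal to $\omega'$, and use the two slots in that block. If there is no such block, leave the game unplaced.
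\end{enumerate}

For given $\omega,\omega'$, and even given the timetable of one of the two teams, the number of blocks available in step (4) is hypergeometric with mean at least $(f^{30}/4)^2/J\geq2f^{20}$. It is less than $f^{20}$ with probability at most $e^{-f}$. We declare this a bad event, for each game and each pair of entries in the two lists. If no such event occurs, all games are placed. Also (b) holds, because Lemma \ref{lem:timetable}(b) provides entries with spare slots of the required venues in any inner cell.

For (a), condition on the timetable of $v$, and consider one of its away games. Given $(y,y')$, the probability of choosing cell $x$ is $\varphi_v^{b'}(x,y')/L$. For outer cells this follows by averaging over $b$ and using Lemma \ref{lem:timetable}(a). For inner cells it then follows from parts (b) and (c) of that lemma. The number of blocks in which $v$ has an away slot labeled $y'$ in cell $x$ is
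\[
J\varphi_v^{b'}(x,y')\pi(y')\bar r_v/(2L).
\]
These blocks are equally likely to be chosen, up to an additive error $e^{-f}$ for failure in step (4). Indeed, $\omega'$ is chosen in proportion to its multiplicity, and the ordering of the list of $u$ is uniform. So the game uses a given away slot of $v$ labeled $y'$, together with a slot labeled $y$, with probability
\[
\frac{\beta(y,y')}Z\cdot\frac2{J\pi(y')\bar r_v}+O(e^{-f})
=\frac{\beta(y,y')}{\pi(y')M_v}+O(e^{-f}).
\]
The same holds for home games. By admissibility, each count in (a) has the stated value as its conditional mean. Since $G$ is simple, the games of $v$ are placed independently given the timetable of $v$. We declare it a bad event that such a count differs from its conditional mean by more than $d^{3/5}$. There is one event for each team, part, cell of the period and pair of labels, and it does not occur if the team has no such slot. Its probability is at most $2\exp(-2d^{1/5}/K)\leq e^{-f}$.

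For (c), fix a partition of the teams into groups of between $d$ and $3d$ teams. By Lemma \ref{lem:timetable}(a), team $v$ has a slot labeled $y$ in a given cell with probability
\[
\pi(y)\bar r_v/L=(1+O(1/f))\pi(y)/s_v,
\]
independently of the other teams. For each group, cell and label, we declare it a bad event that the number of these slots differs from its mean by more than $d^{3/5}$. This again has probability at most $e^{-f}$. The mean is at least $d/(2fR)$, and $\sum_v1/s_v=2\mu$, so avoiding these events gives (c).

The experiment has one independent variable for each team and one for each game. Each bad event involves $O(Kd)$ variables, and each variable is involved in at most $d^2$ bad events. Each event therefore shares variables with at most $d^4$ others. Since $d<(10f)^{500}$ and $f$ is large, the local lemma applies.
\end{proof}

Fix these timetables. We now make the counts exact by passing their errors along the sequence $y_{g+1},y_g,\dots,y_0$.

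\begin{lemma}\label{lem:exact}
Some of the games can be diverted to pairs of spare slots so that, in each part:
\begin{itemize}
\item[(a)] every main slot holds exactly $k$ games;
\item[(b)] every spare slot holds $(1+O(f^2\eta))k/2$ undiverted games and at most $k/4$ diverted games;
\item[(c)] every team $v$ has at most $(2+O(1/f))\gamma kM_v$ diverted games.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a part. For $0\leq i\leq g$, let $E_i$ be its set of games between labels $y_i$ and $y_{i+1}$. Let $E_{g+1}$ be its set of games with both labels $*$. We decide which games of $E_i$ to keep, in decreasing order of $i$. Each time we use Lemma \ref{lem:round}(a), with one family consisting of the sets of games in the individual home slots, and the other of those in the away slots.

Give every game of $E_{g+1}$ weight $1/(1+\gamma)$ and round. Each slot labeled $*$ keeps $k(1-1/f)+O(\eta k)$ games. It needs $(1+O(f\eta))k/f$ more in order to reach $k$.

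Now let $i\leq g$. Every game of $E_i$ has exactly one slot labeled $y_{i+1}$. If that slot needs $N$ more games and holds $N'$ games of $E_i$, give the game weight $N/N'$. Provided that these weights lie in $[0,1]$, rounding gives the slot exactly the $N$ games it needs.

By Lemma \ref{lem:random}(a), all weights on $E_g$ are $(1+O(f\eta))/(1+\gamma)$. Suppose that all weights on $E_i$ lie between $(1-\delta)/(1+\gamma)$ and $(1+\delta)/(1+\gamma)$, where $\delta\leq\gamma$. A slot labeled $y_i$ holds $(1+\gamma)k/2+O(\eta k)$ games of $E_i$. The number it keeps is therefore within $(\delta+O(\eta))k/2$ of $k/2$. If $i\geq1$, so is the number it still needs, and the weights on $E_{i-1}$ satisfy the same bounds with $\delta+O(\eta)$ in place of $\delta$. There are fewer than $f$ steps, so $\delta=O(f^2\eta)<\gamma$ throughout. Hence all weights lie in $[0,1]$, and we obtain (a) and the first claim of (b).

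Team $v$ keeps $(1+O(f^2\eta))\,2kM_v$ games, out of at most $(1+\eta)(1+\gamma)\,2kM_v$. Since $f^2\eta\leq\gamma/f$, this gives (c).

We place the games that were not kept one at a time, never using a spare slot that already has $\lfloor k/4\rfloor$ diverted games. By (c), a team has $O(\gamma M_v)=O(f^{18})$ such slots. One of the $f^{20}$ disjoint pairs in Lemma \ref{lem:random}(b) is therefore always available.
\end{proof}

Next, apply Lemma \ref{lem:round}(b) to each part with the following families. For every home slot, the first family contains the set of games in that slot, and also the set of games in all home slots of the same team up to and including that slot. The second family is defined in the same way for away slots. Both are laminar. The part splits into $k$ periods, in each of which every main slot holds exactly one game and every spare slot at most one.

Lay out all the periods, part by part, and number their cells $1,\dots,T$. We call the result the \emph{calendar}, and regard it as a circle of length $T$. From now on a slot means a slot of the calendar. The \emph{nominal time} of a slot or a game is the number of its cell.

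\subsection*{Making room}

\begin{lemma}\label{lem:shift}
Each game of the calendar can be moved earlier by an amount in $[0,R]$ so that the following holds. If the new times are taken modulo $T$ in $(0,T]$, then ordering the games by time, with ties broken arbitrarily, gives a schedule with properties (a) and (b) of Theorem \ref{thm:main}.
\end{lemma}

\begin{proof}
Define a graph $\Lambda$ on the main slots. A \emph{game edge} joins two main slots holding the same game. A \emph{time edge} joins two cyclically successive main slots of a team, unless the earlier one is labeled $a$.

We claim that if a path in $\Lambda$ has length $\ell\leq2R$ and starts at a slot labeled $a$, then its labels trace a path from the root of $\mathcal T$ to depth $\ell$. Indeed, a game in a main slot is undiverted, so its labels have positive weight $\beta$. By Lemma \ref{lem:labels}, as long as the current label is a non-leaf vertex of $\mathcal T$, a game edge leads to a partner and a time edge leads to the predecessor or successor. The labels cannot backtrack in $\mathcal T$. To do so, the path would have to reverse a time edge or take two game edges in a row, and either move returns to the previous slot. This proves the claim.

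Call a slot labeled $a$ an \emph{anchor} if the spare slot after it is filled. By the claim, the balls of radius $R$ in $\Lambda$ around the anchors are disjoint. All their labels lie in $\mathcal T$, and the only slot labeled $a$ in each ball is its center.

For an anchor belonging to team $u$, move every slot at distance $\ell\leq R$ from it earlier by
\[
s_u(1-\ell/R).
\]
All other slots stay where they are. In particular, we do not move spare slots, slots labeled $a+1$ or $y_1$, or slots labeled $a$ that are not anchors. Since $s_u\leq R$, the displacements at the ends of any edge of $\Lambda$ differ by at most $1$. A game in a spare slot has its other slot labeled $0$ or $y_1$, so neither of its slots moves. Thus the two slots of every game remain at most $1$ apart. We give the game the earlier of their times.

Consider cyclically successive main slots of a team $v$. There are three cases.
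\begin{itemize}
\item They are joined by a time edge. Their distance has changed by at most $1$.
\item They enclose an empty spare slot. Neither has moved.
\item They enclose a filled spare slot. The first is an anchor, and now lies exactly $s_v$ before the spare slot. The second still lies between $s_v-2$ and $s_v+2$ after it.
\end{itemize}
Hence the games of $v$ keep their cyclic order, and successive ones are between $s_v-4$ and $s_v+4$ apart.

By Lemma \ref{lem:random}(c), each cell originally holds $(1+O(1/f))\mu$ games. Only games with a label in $\mathcal T$ can move, and each cell has $O(9^R\mu/f)=O(\mu/R)$ of these. None moves by more than $R$. Therefore every open or closed arc of length $\ell\leq2R$ now contains $\mu(\ell+O(1))$ games. Whatever the tie-breaking, every cyclic rest of $v$ is
\[
\mu(s_v+O(1))=\frac m{d_v}\left(1+O\left(\frac KR\right)\right).
\]
This proves (a) when $C$ is large enough.

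A team has at most one break for each filled spare slot and one for each block boundary. Its number of breaks is thus at most $2d_v/f\leq\varepsilon d_v$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
It remains to choose lists and an admissible division. For team $v$, use the two values
\[
r^-=f\left(\left\lfloor\frac L{fs_v}\right\rfloor-1\right),\qquad r^+=r^-+3f.
\]
The number $L/s_v$ lies in the middle third of $[r^-,r^+]$. We can therefore use each value for at least a quarter of the $f^{30}$ copies and have $|\bar r_v-L/s_v|\leq3f^{-29}$. The relative error is at most $f^{-36}$.

Use a single part, with
\[
\gamma=f^{-30},\qquad\eta=f^{-35},\qquad k=\left\lfloor\frac{Rd}{(1+\gamma)JLZ}\right\rfloor.
\]
Then $k\geq d/f^{100}$ and $\gamma M_v\leq2fL^2\leq f^{18}$. Moreover,
\[
(1+\gamma)kM_v=(1+O(f^{-36}))\frac{Rd}{2s_v}=(1+O(f^{-36}))\frac{d_v}2.
\]
Since the venue assignment is balanced, the division is admissible. Lemma \ref{lem:shift} completes the proof.
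\end{proof}

\section{Equal numbers of games}

Suppose now that $G$ is $d$-regular, so that $m/d_v=n/2$. We first record what cannot be achieved. The bound on the guaranteed rest time is the usual matching bound; compare \cite{BKMS,HM}.

\begin{proposition}\label{prop:limits}
For $d\geq2$, every schedule of a $d$-regular graph has guaranteed rest time less than $n/2$. If $d$ is even and $G$ consists of an even number of disjoint copies of $K_{d+1}$, then every schedule has guaranteed rest time less than $\frac n2-\frac n{2(d+1)}$, games-played difference index at least $2$, and rest difference index at least $\frac n{d+1}$.
\end{proposition}

\begin{proof}
If the guaranteed rest time is $b$, then the first $b+1$ games form a matching. A matching has at most $n/2$ edges, and at most $dn/(2(d+1))$ in the stated example.

In the example, the first $n/2$ games cannot form a matching. After these games, some team has played at least twice and another has not played.

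Finally, each component has odd order, so it contains a team whose first game is against an opponent that has already played. If that opponent's previous game is the $p$th of the schedule, their rests differ by $p$. The $n/(d+1)$ components give distinct positive values of $p$.
\end{proof}

So we cannot expect rest difference index $o(n)$ on all regular graphs unless the degree tends to infinity. The next theorem shows that this condition suffices, with the other two measures controlled at the same time.

\begin{theorem}\label{thm:regular}
There is an absolute constant $C$ with the following property. Let $0<\varepsilon<1$ and $d\geq\exp(C/\varepsilon)$. Every simple $d$-regular graph on $n$ teams, with any balanced venue assignment, has a schedule with
\begin{itemize}
\item guaranteed rest time at least $(1-\varepsilon)n/2$,
\item games-played difference index at most $20$, and
\item rest difference index at most $\varepsilon n$.
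\end{itemize}
Moreover, no rest exceeds $(1+\varepsilon)n/2$, and no team has more than $\varepsilon d$ breaks.
\end{theorem}

\begin{proof}
We use the construction of Section \ref{sec:main} with $K=1$, so that $s_v=R$, but choose the lists and the parts differently. Every entry of every team has $r=f\lfloor L/(fR)\rfloor$. All the numbers $M_v$ then equal one integer $M$.

Form a bipartite graph with a home copy and an away copy of each team, and one edge for each game. By K\H{o}nig's theorem it splits into $\lceil d/2\rceil$ matchings. Each team has one home game and one away game in each matching, except that one game is missing in total when $d$ is odd. Write
\[
\lceil d/2\rceil=H(M+1)+q,\qquad 0\leq q\leq M,
\]
and write $H=k_1+\dots+k_M$ with the summands as equal as possible. Let $e_i=1$ for $i\leq q$, and $e_i=0$ otherwise. Part $i$ consists of $k_i(M+1)+e_i$ of the matchings, and has $k=k_i$. Since $M\leq f^{48}$, we have $k_i\geq d/f^{100}$. The division is admissible with
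\[
\gamma=1/M,\qquad \eta=f^{-100}.
\]
Lemma \ref{lem:shift} gives a schedule with the claimed bounds on rests and breaks. We check the two indices in turn.

\emph{Rest difference index.} If both opponents have already played, their rests differ by at most $\varepsilon n$. If neither has, their rests are equal. If exactly one has, then the newcomer's wait is at least the opponent's rest and at most one of its own cyclic rests. Both numbers again lie between $(1-\varepsilon)n/2$ and $(1+\varepsilon)n/2$.

\emph{Games-played difference index.} For $0<t\leq T$, let $N_v(t)$ count the games of $v$ with nominal time in $(0,t)$. Suppose that $t$ lies in part $i$. We split this count into three terms, and bound the difference between two teams in each.
\begin{itemize}
\item \emph{Earlier parts.} The difference is at most $1$, by the choice of the matchings.
\item \emph{Earlier periods of part $i$.} At each venue, a team has $k_i(M+1)+e_i$ or $k_i(M+1)+e_i-1$ games in this part. These are divided as equally as possible among the periods. So the first $j$ periods contain $j(M+1)+e_i$ or $j(M+1)+e_i-1$ of them. The difference over both venues is at most $2$.
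\item \emph{The current period.} Suppose that $v$ has $A_v$ main slots and $S_v$ spare slots before time $t$ in this period. By Lemma \ref{lem:exact}, the number of games of the part in these slots before the periods were separated, divided by $k_i$, is
\[
A_v+S_v/2+F_v+O(1/f),\qquad\text{where }0\leq F_v\leq2.
\]
Here $F_v$ accounts for the diverted games, and we have used $\gamma M=1$ and $Mf^2\eta\leq1/f$. The laminar families defining the calendar contain the initial segments at both venues. Hence the count in the current period is within $2$ of this number.

We have $-1/2<(P(x)-rx)/L<3/2$, so the numbers $A_v$ differ by at most $2$. Each frame starts exactly one run, so $|S_v-A_v/f|\leq2$. The counts of two teams therefore differ by at most $4+2+2+2+O(1/f)$, and hence by at most $10$.
\end{itemize}
Thus $|N_u(t)-N_v(t)|\leq13$ for all teams $u,v$.

Finally, consider an initial segment of the schedule whose last game has new time $t$. Games move earlier by at most $R$. Compared with $N_v(t)$, the segment can lose only games with nominal time in $(0,R]$, and gain only games with nominal time in the arc $[t,t+R]$. Each of these arcs contains at most two main slots and one spare slot of $v$. So the segment contains between $N_v(t)-3$ and $N_v(t)+3$ games of $v$, and the index is at most $13+6\leq20$.
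\end{proof}

Taking $\varepsilon=C/\log d$ gives the bounds in Table \ref{table}.

\section{Discussion}

Long and nearly equal rests, and a bounded difference in games played, do not depend on the structure of the complete graph. They can be achieved together in every regular simple graph of large degree. Our constants are far too large for existing competitions, and it would be useful to have good bounds for small degrees.

Two quantitative gaps remain. For large even $d$, the smallest rest difference index that can be guaranteed on all $d$-regular graphs, as a fraction of $n$, lies between $1/(d+1)$ and $O(1/\log d)$. The logarithm comes from the exponential size of $\mathcal T$, so a polynomial bound seems to need another way of making room for a game. We also do not know whether the games-played difference index in Theorem \ref{thm:regular} can be reduced to $2$.

Finally, Theorem \ref{thm:main} allows the ratio of the degrees to be only a small multiple of $\varepsilon\log d$. The restriction arises because a displacement that is small for a team with few games can be large for an opponent with many. Does part (a) of that theorem hold for every simple graph whose minimum degree is sufficiently large in terms of $\varepsilon$ alone?

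\end{document}
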